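# The Value of Event Times: Minimax Rates for Heterogeneous Treatment Effects with Compositional Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional average treatment effect (CATE) on survival at a fixed horizon can be learned from survival status at that horizon or from the whole follow-up. We determine what the follow-up is worth when the hazards are $\beta$-Hölder in time and, at each time, are compositions of Hölder functions of smoothness at least one, linked by quadratic maps. The composition may change with time.

We give an explicit rate for the squared $L_2$ risk at any depth, for exact event times and for any polynomial number of equally spaced visits. Under unconfoundedness, conditionally independent censoring and positivity, the rate is attained up to a factor $n^{\epsilon}$ in every dimension, with no model for treatment or censoring. Up to the same factor it is optimal, in the worst case over covariate distributions, once the dimension and width are large.

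Let $c_{\mathrm{eff}}$ be the regression exponent of a single composition. If $c_{\mathrm{eff}}\le1/2$, event times do not change the dimension-free exponent. If $c_{\mathrm{eff}}>1/2$, every estimator based on status at the horizon is polynomially suboptimal for large dimension and width, whatever $\beta$ is. Event times restore $c_{\mathrm{eff}}$ exactly when $\beta$ meets an explicit threshold. Below it, the exponent involves a second index that couples pairs of layers. Our estimator uses the class parameters and is not computationally efficient.

## 1 Introduction

Treatment decisions for time-to-event outcomes often rest on the conditional average treatment effect (CATE) on the probability of surviving to a fixed horizon. This function can be learned by binary regression on survival status at the horizon. Deep survival learners instead fit the whole follow-up at once. A basic question is whether this improves the estimate at the horizon by more than a constant factor and, if so, how often patients must be seen.

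Flexible methods exist for single horizons (Cui et al., 2023) and for entire hazard curves, with one network output per time interval (Gensheimer and Narasimhan, 2019; Curth et al., 2021). Theory for networks builds on dimension-free regression rates for compositions of Hölder functions (Schmidt-Hieber, 2020; Kohler and Langer, 2021). These rates have been carried over to proportional hazards (Zhong et al., 2022) and to hazards described by one composition in time and covariates together (Ben Arie and Gorfine, 2025).

Closest to our setting, Sun et al. (2026) and Ghosal et al. (2026) estimate CATE trajectories jointly. The latter introduce a composite–temporal class in which every time slice is a composition, while smoothness in time is required only of the resulting surface. Their joint estimator has a better bound than separate fits for temporal contrasts. For CATE levels the two bounds have the same order, and their simulations show no gain.

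Two questions remain. First, these comparisons involve upper bounds only, so they do not show that any information is lost by working at a single time. Second, neural hazard models place the structure on the slices of the hazard. The CATE then depends on an integral of compositions, which is generally not a composition of the same kind. We answer both questions by applying the slice-wise formulation of Ghosal et al. (2026) to the hazards. This model differs from theirs, which constrains the CATE itself.

We make three contributions. First, we determine the best dimension-free exponent of the CATE risk, for any depth with layer smoothness at least one and for any polynomial number of equally spaced visits. The upper bound holds in every dimension under the usual identification conditions alone. The lower bound matches it up to $n^{\epsilon}$ for large dimension and width, using quadratic links between layers and a least favorable covariate distribution.

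Second, we identify when event times matter. They improve this exponent exactly when the regression exponent $c_{\mathrm{eff}}$ exceeds $1/2$. For example, take bivariate units of smoothness two and hazards of smoothness two in time. Status at the horizon gives exponent $5/8$, whereas event times give $c_{\mathrm{eff}}=2/3$. If the hazards are only Lipschitz in time, event times give $2/3$ for one layer and $9/14$ for two or more. Thus classes with the same regression exponent can have different survival exponents.

Third, we prove an oracle bound for cumulative hazards whose increments lie near unions of linear spaces. It controls the sum of the hazard errors, which can be much smaller than the individual errors suggest.

The nearest statistical precedents concern sums of sparse Gaussian means (Cai and Low, 2004; Collier et al., 2017), especially the column-sparse problem of Collier and Dalalyan (2017). Our mixture priors and our tests over pairs of models descend from that work. We also use libraries of subspaces (Temlyakov, 1998), balancing weights (Athey et al., 2018; Hirshberg and Wager, 2021), leave-one-out prediction (Haussler et al., 1994), and a frequency-wise expansion in the spirit of Bony (1981). An interaction between inner and outer smoothness was found for the supremum loss by Juditsky et al. (2009).

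Section 2 defines the model and the rate, Section 3 constructs the estimator, and Section 4 states the results. Section 5 discusses their scope. The Appendix contains the proofs.

*Notation.* For $u,v\in\mathbb R^n$, write $\langle u,v\rangle=n^{-1}\sum_iu_iv_i$, $\|u\|^2=\langle u,u\rangle$ and $\|u\|_1=n^{-1}\sum_i|u_i|$. Products and scalar functions act coordinatewise. We write $\Pi_V$ for orthogonal projection onto $V$, $\mathcal N(u,\cdot,\cdot)$ for covering numbers at radius $u$, and $\operatorname{av}_j=J^{-1}\sum_{j=1}^J$. The $\gamma$-Hölder norm is the sum of the supremum norms of the derivatives of order below $\gamma$ and the $(\gamma-\lceil\gamma\rceil+1)$-Hölder seminorms of the highest of them. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $J$ or the distribution. The symbol $\mathrm{pl}$ denotes a factor $C(\log n)^C$.

## 2 Methodological Framework

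### 2.1 Causal Identification and Follow-Up Designs

Subjects $i=1,\dots,n$ are i.i.d., with covariates $X_i\in[0,1]^d$, treatment $W_i\in\{0,1\}$, potential survival times $T_i^0,T_i^1>0$, and censoring time $C_i$. Let $\lambda^w(x;t)$ be the hazard of $T^w$ given $X=x$. The estimand is

$$
\tau_0(x)=e^{-\Lambda^1(x)}-e^{-\Lambda^0(x)},\qquad \Lambda^w(x)=\int_0^1\lambda^w(x;t)\,dt .
$$

**Assumption 2.1 (Identification and Positivity).** We have $T_i=T_i^{W_i}$ and $(T_i^0,T_i^1)\perp W_i\mid X_i$. For $w=0,1$ and a fixed $c_0\in(0,1/2]$,

$$
C_i\perp T_i^w\mid(X_i,W_i=w),\qquad \mathbb P(W_i=w,\ C_i\ge1\mid X_i)\ge c_0 .
$$

In the *$J$-visit design*, we put $t_j=j/J$ and observe $X_i$, $W_i$ and

$$
R_{ij}=\mathbb I(T_i>t_{j-1},\ C_i\ge t_j),\qquad N_{ij}=R_{ij}\,\mathbb I(T_i\le t_j),\qquad j=1,\dots,J .
$$

Thus $J=1$ records only status at the horizon. We write $J=\infty$ for the usual right-censored data $(X_i,W_i,T_i\wedge C_i,\mathbb I(T_i\le C_i))$.

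### 2.2 Functional Class of the Hazards

**Definition 2.2 (Composite Class).** Fix a depth $q\ge0$, a width $p$, positive integers $d_0^*,\dots,d_q^*$, smoothness indices $\gamma_0,\dots,\gamma_q\ge1$, and $K\ge2$. Put $z^{(0)}=x$. For $\ell=0,\dots,q$, obtain $z^{(\ell+1)}$ by appending to $z^{(\ell)}$ the values of $p$ units. Each unit applies a function on $\mathbb R^{d_\ell^*}$ with $\gamma_\ell$-Hölder norm at most $K$ to $d_\ell^*$ polynomials in $z^{(\ell)}$ of degree at most two. The class $\mathcal F$ consists of affine functions of $z^{(q+1)}$. All polynomial and affine coefficients lie in $[-K,K]$.

For large enough $p$ and $K$, this class contains the composite Hölder class of Schmidt-Hieber (2020) and Ghosal et al. (2026) with the same $d_\ell^*$ and $\gamma_\ell$. For $q=0$ it contains multi-index models.

**Definition 2.3 (Composite–Temporal Hazards).** Fix $\beta>0$. A hazard $\lambda\ge0$ is *admissible* if $\lambda(\cdot;t)\in\mathcal F$ for every $t\in[0,1]$, and $\lambda(x;\cdot)$ has $\beta$-Hölder norm at most $K$ on $[0,1]$ for every $x$.

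The minimax risk is

$$
\mathfrak R_{n,J}=\inf_{\widehat\tau}\,\sup\ \mathbb E\|\widehat\tau-\tau_0\|_{L_2(P_X)}^2 .
$$

The infimum is over estimators based on design $J$. The supremum is over all laws that satisfy Assumption 2.1 and have admissible hazards $\lambda^0,\lambda^1$.

With $\kappa_{-1}=0$, define

$$
\kappa_\ell=\max_{k\le\ell}\frac{d_k^*}{\gamma_k},\qquad
\sigma_\ell=\frac{d_\ell^*\vee\kappa_{\ell-1}}{\gamma_\ell},\qquad
\eta_\ell=\frac{\kappa_{\ell-1}}{\gamma_\ell},\qquad \kappa=\kappa_q .
\tag{2.1}
$$

Then $\eta_\ell\le\sigma_\ell$ and $\max_\ell\sigma_\ell=\kappa$. The usual regression exponent is $c_{\mathrm{eff}}=2/(2+\kappa)$. Informally, an oscillation of height $\delta$ in layer $\ell$ takes $\delta^{-\sigma_\ell}$ parameters to describe. Of these, $\delta^{-\eta_\ell}$ describe its input and enter nonlinearly.

Put

$$
\delta(\sigma,\eta)=\max\Big\{n^{-\frac1{2+\sigma}},\ (nJ^2)^{-\frac1{2+\sigma+2/\beta}},\ n^{-\frac1{2+\eta+1/\beta}},\ (nJ)^{-\frac1{2+\eta+2/\beta}}\Big\},
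\tag{2.2}
$$

where terms containing $J$ vanish if $J=\infty$. Our rate is

$$
r_{n,J}=\begin{cases}
n^{-1/2}\max\limits_{0\le\ell\le q}\delta(\sigma_\ell,\eta_\ell)^{1-\sigma_\ell/2},&\kappa<2,\\[4pt]
n^{-c_{\mathrm{eff}}},&\kappa\ge2 .
\end{cases}
\tag{2.3}
$$

In both cases $r_{n,J}\ge n^{-c_{\mathrm{eff}}}\ge1/n$.

### 2.3 Libraries of Subspaces

Fix an arm $w$, multiply $R_{ij}$ and $N_{ij}$ by $\mathbb I(W_i=w)$, and drop $w$ from the notation. Conditionally on the covariates, identify a function with its vector of values at $X_1,\dots,X_n$. The unknown array is $a=(a_1,\dots,a_J)$, where

$$
a_j=J\int_{t_{j-1}}^{t_j}\lambda(\cdot;t)\,dt\in\mathbb R^n,\qquad \Lambda=\operatorname{av}_ja_j .
$$

A *library* is a finite set of sequences $(V_1,\dots,V_J)$ of linear subspaces of $\mathbb R^n$.

**Assumption 2.4 (Library Structure).** The array $a$ belongs to a known set $\Theta\subset\mathcal A^J$, where $\mathcal A\subset[0,K]^n$. There are numbers $r\in[1/n,1]$, $h\in[1,nr]$ and $L\ge2+\log(nJ)$ with the following properties.

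(a) For $1/n\le u\le1$, $\log\mathcal N(u,\mathcal A,\|\cdot\|_\infty)\le L/u^2$.

(b) There are at most $L$ libraries $\mathcal L_\nu$, with numbers $nr\ge s_1\ge s_2\ge\dots\ge h$. The subspaces in $\mathcal L_\nu$ have dimension at most $Ls_\nu$, and $\log|\mathcal L_\nu|\le L(nr)^2/s_\nu$. At most $e^{Lh}$ distinct subspaces occur altogether.

(c) There is a set $\mathcal C\subset\mathbb R^n$ with $\sup_{c\in\mathcal C}\|c\|^2\le Lnr^2/h$ and $\log\mathcal N(u,\mathcal C,\|\cdot\|)\le Lnr^2/u^2$ for $u\ge L/n$.

(d) For every $b\in\Theta$ there are sequences $(V_j^\nu)_j\in\mathcal L_\nu$ such that $b_j\in\sum_\nu V_j^\nu+\mathcal C$ for all $j$.

Proposition 4.2 verifies this assumption for admissible hazards when $\kappa<2$.

## 3 Estimation

We first estimate $\Lambda$ at the observed covariates, starting from a fixed pilot $\widetilde a_1,\dots,\widetilde a_J\in[0,K]^n$. Put $K_0=Ke^K$ and $\psi(z)=J(1-e^{-z/J})$. Let $[u]_\nu$ denote $u$ with each coordinate clipped to $\pm s_\nu/(nr)$. The thresholds $L_0,L_1,L_2$ below are sufficiently large powers of $L$, chosen in that order, with exponents depending only on $K$ and $c_0$.

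**Orthogonalized libraries.** Choose two sequences $(V_j^\nu)_j$ and $(\bar V_j^\nu)_j$ from each $\mathcal L_\nu$. Let $U_j^\nu$ be the orthogonal complement of $\sum_{\mu<\nu}(V_j^\mu+\bar V_j^\mu)$ in $\sum_{\mu\le\nu}(V_j^\mu+\bar V_j^\mu)$. Over all such choices, let $\mathcal U_\nu$ collect the sequences $(U_j^\nu)_j$, and let $\mathcal C'$ collect the vectors

$$
\Big(I-\sum_\nu\Pi_{U_j^\nu}\Big)(c-\bar c),\qquad c,\bar c\in\mathcal C,\quad j\le J .
$$

**Test vectors.** We use three kinds of finite groups of vectors.

(T1) Put $\rho_k=2^{1-k}(Lnr^2/h)^{1/2}$. Take minimal $\rho_k$-nets of $\mathcal C'$ while $\rho_k\ge2L/n$, starting with $\{0\}$ at $k=0$. For each $k\ge1$, one group contains the differences of norm at most $3\rho_k$ between points of nets $k$ and $k-1$.

(T2) For each $\nu$, one group is the union of minimal $1/2$-nets of the unit spheres of the subspaces occurring in $\mathcal U_\nu$.

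(T3) For each $\nu$, one group contains the vectors $[g]_\nu$, where $g$ ranges over minimal $1/n$-nets of the balls of radius $K_0$ in those subspaces.

For a test vector $g$, let $x_g$ be $L^2$ plus the logarithm of the size of its group.

**Algorithm 1 (Balanced Estimation of the Cumulative Hazard).**

1. For each $j$, use the risk set $R_j=(R_{ij})_i$ to choose $\omega_j\in[0,e^K/c_0]^n$ such that, for every test vector $g$,
$$
\sup_{b\in\mathcal A}\big|\langle(\omega_jR_j-1)\,\psi(b-\widetilde a_j),\,g\rangle\big|\le L_0\|g\|\sqrt{x_g/n}.
\tag{3.1}
$$
Set $\omega_j=0$ if this is impossible.

2. Form the pseudo-outcomes $\varphi_j=\omega_je^{\widetilde a_j/J}\{JN_j-R_j\psi(\widetilde a_j)\}$. For $b\in\Theta$, put $e_j(b)=\varphi_j-\psi(b_j-\widetilde a_j)$ and $\bar e(b)=\operatorname{av}_je_j(b)$.

3. Call $b$ *feasible* if it satisfies the following three conditions.

   (F1) $|\langle\bar e(b),g\rangle|\le L_1r$ for all $g\in\mathcal C'$.

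   (F2) $\|\Pi_U\bar e(b)\|^2\le L_1s_\nu/n$ for all $\nu$ and all $U$ occurring in $\mathcal U_\nu$.

   (F3) For all $\nu$, all $(U_j)_j\in\mathcal U_\nu$, and all $v$ with $\|v\|\le K_0$ and $\max_j\|\Pi_{U_j}v\|^2\le4L_1s_\nu/n$,
$$
\big|\operatorname{av}_j\langle e_j(b),[\Pi_{U_j}v]_\nu\rangle\big|\le L_2(r+\sqrt r\,\|v\|).
$$

4. Choose a feasible $\widehat a$ that minimizes $\operatorname{av}_j\|b_j-\widetilde a_j\|^2$ to within $1/n$. If none is feasible, choose any element of $\Theta$. Output $\widehat\Lambda=\operatorname{av}_j\widehat a_j$.

Conditions (F1) and (F2) test the cumulative residual. Condition (F3) uses the event times. Its test directions vary with $j$ but all come from one vector $v$, so their errors can cancel over time.

To predict at a new profile $x$, replace $X_i$ by $x$, set $R_{ij}=N_{ij}=0$ for all $j$, and run the algorithm. Let $\widehat\Lambda^{(i)}(x)$ be the $i$th coordinate of the output. We use

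$$
\bar\Lambda(x)=\frac1n\sum_i\widehat\Lambda^{(i)}(x)
\tag{3.2}
$$

in each arm, and set $\widehat\tau=e^{-\bar\Lambda^1}-e^{-\bar\Lambda^0}$.

## 4 Theoretical Properties

We state the oracle bound, verify its assumption, and then give the minimax theorem.

**Theorem 4.1 (Oracle Bound).** Under Assumptions 2.1 and 2.4, conditionally on the covariates,

$$
\mathbb E\|\widehat\Lambda-\Lambda\|^2\le L^{C}\Big(r+\frac1J\operatorname{av}_j\|\widetilde a_j-a_j\|^2\Big),
$$

where $C$ depends only on $K$ and $c_0$.

Integrating the pilot directly gives the bound $\operatorname{av}_j\|\widetilde a_j-a_j\|^2$. Here that error is divided by $J$. By Assumption 2.4(b), a library of $e^H$ sequences of $s$-dimensional spaces, with $s\ge h$, requires only $r\ge(s\vee\sqrt{sH})/n$.

**Proposition 4.2 (Libraries for Composite Hazards).** Let $\kappa<2$, fix $A,\epsilon>0$, and let $J\le n^A$. For any covariate values, the arrays generated by admissible hazards satisfy Assumption 2.4 with $r=r_{n,J}$ and $L=Cn^\epsilon$.

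**Theorem 4.3 (Minimax Rate).** Fix the parameters in Assumption 2.1 and Definitions 2.2 and 2.3, so that every $\gamma_\ell\ge1$. Fix $A,\epsilon>0$. The following hold for all large $n$, uniformly over $1\le J\le n^A$ and $J=\infty$.

(i) For every dimension $d$ and width $p$,
$$\mathfrak R_{n,J}\le Cn^{\epsilon}\,r_{n,J}.$$

(ii) There is $d_0$, depending only on $\epsilon$, $\beta$ and $(d_\ell^*,\gamma_\ell)_\ell$, such that for $d\wedge p\ge d_0$,
$$\mathfrak R_{n,J}\ge C^{-1}n^{-\epsilon}\,r_{n,J}.$$

Thus (2.3) has the best exponent that holds for all dimensions and widths. Write $r_{n,1}=n^{-c_1}$ and $r_{n,\infty}=n^{-c_\infty}$.

**Corollary 4.4 (Value of Event Times).**

(i) If $c_{\mathrm{eff}}\le1/2$, then $c_1=c_\infty=c_{\mathrm{eff}}$.

(ii) If $c_{\mathrm{eff}}>1/2$, then for every $\beta>0$,

$$
c_1=\frac{2\beta+1}{(2+\kappa)\beta+2}\ <\ c_\infty=\frac12+\min_\ell\frac{1-\sigma_\ell/2}{2+\max(\sigma_\ell,\ \eta_\ell+1/\beta)}\ \le\ c_{\mathrm{eff}} .
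$$

For large fixed $d$ and $p$, the ratio $\mathfrak R_{n,1}/\mathfrak R_{n,\infty}$ therefore grows at least as a positive power of $n$.

(iii) In case (ii), $c_\infty=c_{\mathrm{eff}}$ if and only if

$$
\frac1\beta\le\min_\ell\Big\{\frac{(2-\sigma_\ell)(2+\kappa)}{2-\kappa}-2-\eta_\ell\Big\}.
$$

The right side is positive whenever $\gamma_1,\dots,\gamma_q>1$.

For example, let $d_\ell^*=\gamma_\ell=2$ in every layer, so that $c_{\mathrm{eff}}=2/3$ at every depth. The exponents are as follows.

| $\beta$ | Status only, any depth | Event times, $q=0$ | Event times, $q\ge1$ |
|---|---|---|---|
| $1/2$ | $4/7$ | $5/8$ | $11/18$ |
| $1$ | $3/5$ | $2/3$ | $9/14$ |
| $2$ | $5/8$ | $2/3$ | $2/3$ |

In the last row, (2.2) shows that $J\asymp n^{1/6}$ visits already give exponent $2/3$, and that no smaller power of $n$ does.

## 5 Discussion

For compositional hazards with $c_{\mathrm{eff}}>1/2$, event times carry information about a fixed-horizon CATE that no analysis of horizon status can recover. How much they carry depends on $\eta_\ell$, which separates the nonlinear parameters of a layer from the linear ones. The regression exponent does not make this distinction.

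The results have limits. The bounds match up to $n^\epsilon$, and the lower bound uses large dimension, quadratic links, and finitely supported covariate distributions that depend on $n$. A specific small architecture or covariate distribution may allow a faster rate. The estimator requires the class parameters and a search over exponentially large libraries. Adaptation, efficient computation and confidence intervals are not addressed here.

## Appendix A. Proofs of Main Results

We write $x\preceq y$ when $x\le L^Cy$. The exponent $C$ in this notation never depends on $\epsilon$.

### A.1 The oracle bound

Condition on the covariates. Given all $W_i$, all $C_i$, and all $N_{ij'}$ with $j'<j$, the vector $R_j$ is known. By Assumption 2.1, the $N_{ij}$ are then independent Bernoulli variables with means $R_{ij}p_{ij}$, where $p_{ij}=\psi(a_{ij})/J\le K/J$.

For bounded predictable multipliers $\alpha_{ij}$ and a deterministic array $u$, put

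$$
Z(u)=\frac1n\sum_{i,j}\alpha_{ij}(N_{ij}-R_{ij}p_{ij})u_{ij},\qquad \|u\|_J^2=\operatorname{av}_j\|u_j\|^2 .
$$

Each subject has at most one event, so

$$
|Z(u)|\le\frac Cn\sum_i\max_j|u_{ij}| .
\tag{A1}
$$

**Lemma A.1 (Martingale Bounds).** Let $1\le y\le x$.

(i) With probability at least $1-2e^{-x}$, $|Z(u)|\lesssim\|u\|_J\sqrt{x/n}+\|u\|_\infty x/n$.

(ii) If $u_j=g$ for all $j$, then $|Z(u)|\lesssim\|g\|\sqrt{x/n}$ with the same probability.

(iii) Suppose at most $e^x$ arrays satisfy $|u_{ij}|\le F_{ij}$ for a common array $F$. With probability at least $1-4e^{-y}$, all of them satisfy $|Z(u)|\lesssim\|F\|_J\sqrt{x/n}+\|F\|_\infty y/n$.

*Proof.* By Freedman (1975), a martingale with increments bounded by $b$ and predictable variation at most $v$ exceeds $\sqrt{2vx}+bx$ in absolute value with probability at most $2e^{-x}$. Ordering the terms by $j$ and then by $i$ gives (i).

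For (ii), split the coordinates of $g$ at magnitude $z=\|g\|\sqrt{n/x}$. Apply (i) to the small coordinates. By (A1), the others contribute at most $C\|g\|^2/z$.

For (iii), put $z=\|F\|_J\sqrt{n/x}$. On the entries where $F_{ij}\le z$, use (i) at level $2x$ and a union bound. Let $F'=F\,\mathbb I(F>z)$ and $\mu=\operatorname{av}_j\|F_j'\|_1\le\|F\|_J^2/z$. For every array, the remaining entries contribute at most

$$
\frac Cn\sum_{i,j}(N_{ij}+R_{ij}p_{ij})F_{ij}' .
$$

Apply (i) to $F'$ at level $y$, with unit multipliers and $\|F'\|_J^2\le\|F\|_\infty\mu$. This bounds the last display by $C(\mu+\|F\|_\infty y/n)$. ∎

**Proof of Theorem 4.1.** The space $U_j^\nu$ has dimension at most $2Ls_\nu$ and is determined by libraries $1,\dots,\nu$. Since the $s_\nu$ decrease,

$$
\log|\mathcal U_\nu|\preceq(nr)^2/s_\nu .
\tag{A2}
$$

At most $e^{2L^2h}$ tuples $(U_j^\nu)_\nu$ occur. Hence $\mathcal C'$ has radius at most $\rho_0$, and its entropy at radius $\rho_k$ is $\preceq h+nr^2/\rho_k^2\preceq nr^2/\rho_k^2$. It follows that

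$$
\|g\|\sqrt{x_g/n}\preceq r\ \text{ in (T1)},\qquad x_g\preceq s_\nu\ \text{ in (T2) and (T3)}.
\tag{A3}
$$

*Step 1: the error when $a$ is feasible.* Put $\Delta=J^{-1}\operatorname{av}_j\|\widetilde a_j-a_j\|^2+1/n$, and let

$$
d_j=\widehat a_j-a_j,\qquad d_j'=e_j(a)-e_j(\widehat a),\qquad v=\operatorname{av}_jd_j' .
$$

Then $\|d_j\|_\infty\le K$ and $\|v\|_\infty\le K_0$. On $[-K,K]$ we have $|\psi(z)-z|\le Cz^2/J$. The choice of $\widehat a$ therefore gives $\operatorname{av}_j\|d_j-d_j'\|_1\le C\Delta$, and so

$$
\|\widehat\Lambda-\Lambda\|^2\le\|v\|^2+C\Delta,\qquad \|v\|^2\le\operatorname{av}_j\langle d_j,v\rangle+C\Delta .
\tag{A4}
$$

Build $U_j^\nu$ from the decompositions of $a$ and $\widehat a$ in Assumption 2.4(d), and write $\Pi_j^\nu$ for the projections. Then $g_j=(I-\sum_\nu\Pi_j^\nu)d_j$ belongs to $\mathcal C'$, and

$$
\langle d_j,v\rangle=\langle g_j,v\rangle+\sum_\nu\langle d_j,\Pi_j^\nu v\rangle .
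$$

Since $v=\bar e(a)-\bar e(\widehat a)$, conditions (F1) and (F2) give $|\langle g_j,v\rangle|\le2L_1r$ and $\|\Pi_j^\nu v\|^2\le4L_1s_\nu/n$. The clipping error satisfies

$$
\|\Pi_j^\nu v-[\Pi_j^\nu v]_\nu\|_1\le\frac{nr}{s_\nu}\|\Pi_j^\nu v\|^2\le4L_1r .
$$

Clipped vectors are bounded by one, so replacing $d_j$ by $d_j'$ against them costs at most $C\Delta$ on average. Applying (F3) to both $a$ and $\widehat a$ yields

$$
\operatorname{av}_j\langle d_j,\Pi_j^\nu v\rangle\le4KL_1r+C\Delta+2L_2(r+\sqrt r\,\|v\|).
$$

Summing over $\nu$ in (A4) gives $\|v\|^2\preceq r+\Delta+\sqrt r\,\|v\|$. Hence $\|\widehat\Lambda-\Lambda\|^2\preceq r+\Delta$.

The loss is always at most $K^2$, and $r\ge1/n$. It remains to show that $a$ is feasible with probability at least $1-C/n$.

*Step 2: the weights exist.* Fix $j$ and a test vector $g$. The weights $\omega_{ij}^*=1/\mathbb ER_{ij}$ are at most $e^K/c_0$, and the variables $\omega_{ij}^*R_{ij}-1$ are independent, centered and bounded. With these weights, the process indexed by $b$ in (3.1) has sub-Gaussian increments with scale $C\|g\|\|b-b'\|_\infty/\sqrt n$. Its increments are also deterministically at most $C\|g\|\|b-b'\|_\infty$.

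Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6), stopped at radius $1/n$, bounds its supremum by

$$
\frac{C\|g\|}{\sqrt n}\Big(\int_{1/n}^{K}\sqrt{\log\mathcal N(u,\mathcal A,\|\cdot\|_\infty)}\,du+\sqrt{x_g}\Big)\preceq\|g\|\sqrt{x_g/n}
$$

with probability at least $1-Ce^{-x_g}$. There are $O(L)$ groups, so the total failure probability is at most $CJLe^{-L^2}\le C/n$. Outside this event, (3.1) has a solution for every $j$.

*Step 3: conditions (F1) and (F2).* The identity $e^{\widetilde a/J}\{\psi(a)-\psi(\widetilde a)\}=\psi(a-\widetilde a)$ gives

$$
\operatorname{av}_j\langle e_j(a),u_j\rangle=Z(u)+\operatorname{av}_j\langle(\omega_jR_j-1)\psi(a_j-\widetilde a_j),u_j\rangle,
\tag{A5}
$$

with predictable multipliers $\alpha_{ij}=\omega_{ij}e^{\widetilde a_{ij}/J}$. By Lemma A.1(ii) and (3.1), with probability at least $1-C/n$, every test vector satisfies

$$
|\langle\bar e(a),g\rangle|\preceq\|g\|\sqrt{x_g/n}.
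$$

For (T2), this and (A3) give (F2). Every element of $\mathcal C'$ is a sum of $O(L)$ vectors from (T1) and a remainder of norm at most $4L/n$. Since $\|\bar e(a)\|_\infty\le C$, (A3) also gives (F1).

*Step 4: condition (F3).* Write $u(v)=([\Pi_jv]_\nu)_j$, where $\Pi_j=\Pi_{U_j}$. Each $u_j(v)$ has norm $\preceq\sqrt{s_\nu/n}$ and lies within $1/n$ of a vector from (T3). Thus the second term of (A5) is $\preceq s_\nu/n\le r$ in absolute value.

For the first term, fix $\nu$, a sequence in $\mathcal U_\nu$, and a radius $\rho\in\{\sqrt r,2\sqrt r,4\sqrt r,\dots\}$ with $\rho\le2K_0$. Let $\mathcal V$ be the set of vectors allowed in (F3) with $\|v\|\le\rho$. Put $y=L^2+\log|\mathcal U_\nu|$ and $\varsigma=s_\nu/(nr)$. By (A2),

$$
\sqrt{s_\nu y}/n\preceq r,\qquad \varsigma y/n\preceq r .
\tag{A6}
$$

Define the seminorm

$$
|v|_*=\max_{i,j}\frac{|(\Pi_jv)_i|}{\sqrt{n(\Pi_j)_{ii}}},\qquad 0/0=0 .
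$$

It is a maximum of at most $nJ$ linear functionals of norm one, in absolute value. The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) bounds the entropy of a Euclidean unit ball at $|\cdot|_*$-radius $z$ by $C(\mathbb E|G|_*/z)^2$, where $G$ is standard Gaussian for that Euclidean structure. Here $\mathbb E|G|_*\lesssim\sqrt L$. Hence, for $z_k=2^{-k}\rho\sqrt{L/y}$, the set $\mathcal V$ contains a $z_k$-net with log-cardinality at most $C4^ky$.

On the net with $k=0$, Lemma A.1(i) and (A6) give $|Z(u(v))|\preceq r$. Link each point of net $k\ge1$ to a nearest point of net $k-1$. The corresponding differences of $u(\cdot)$ have the common envelope

$$
F_{ij}=\min\big\{z_{k-1}\sqrt{n(\Pi_j)_{ii}},\ 2\varsigma\big\},\qquad \|F\|_J^2\le2Ls_\nu z_{k-1}^2 .
$$

By Lemma A.1(iii), each link contributes $\preceq\rho\sqrt{s_\nu/n}+\varsigma y/n\preceq\rho\sqrt r+r$. After $O(L)$ levels we have $z_k\le n^{-2}$, and (A1) bounds the remainder by $C/n$.

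Each level fails with probability at most $4e^{-y}$. Summing over levels, radii, sequences and $\nu$ gives $CL^3e^{-L^2}\le C/n$. Taking the smallest $\rho\ge\|v\|$ proves (F3). ∎

### A.2 Libraries for composite hazards

For $\kappa<2$, put $\Upsilon_\theta=\max_\ell(\eta_\ell+\theta\sigma_\ell)$ and

$$
\Gamma=\{(\sigma,\eta):\ 0\le\eta\le\sigma\le\kappa,\ \ \eta+\theta\sigma\le\Upsilon_\theta\text{ for all }\theta\ge1\}.
$$

Since $\Upsilon_\theta\ge\theta\kappa$, this set contains $(\kappa,0)$. Write $r=r_{n,J}$, with $J\le n^A$. We use three lemmas, proved in Section A.4.

**Lemma A.2 (Expansion).** Let $\kappa<2$ and $\epsilon>0$. For $L=Cn^\epsilon$, there is a list of at most $L$ types $(\delta,\sigma,\eta)\in(0,1]\times\Gamma$ with the following properties. Each type has at most $\exp(L\delta^{-\eta})$ associated linear spaces of functions, each of dimension at most $L\delta^{-\sigma}$. Every $f\in\mathcal F$ is uniformly within $L/n$ of a sum with one term per type. That term belongs to one of the associated spaces and has supremum norm at most $L\delta$.

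**Lemma A.3 (Rate Inequality).** Let $\kappa<2$, $(\sigma,\eta)\in\Gamma$ and $0<\delta\le1$. Put

$$
s=\delta^{-\sigma},\qquad H=\delta^{-\eta},\qquad m=\delta^{-1/\beta},\qquad \bar s=s(1\vee m/J).
\tag{A7}
$$

If $\delta^2s\ge nr^2$, then $\bar s\le nr$ and $\bar s\,mH\le(nr)^2$.

**Lemma A.4 (Entropy).** Let $\mathcal A^*$ contain the averages of admissible hazards over all subintervals of $[0,1]$. Let $\mathcal A_J$ contain their averages over the intervals $[t_{j-1},t_j]$. For every $\kappa$ and $1/n\le u\le1$,

$$
\log\mathcal N(u,\mathcal A^*,\|\cdot\|_\infty)\le\mathrm{pl}\cdot u^{-(2\vee\kappa)},\qquad
\log\mathcal N(\sqrt r,\mathcal A_J,\|\cdot\|_\infty)\le\mathrm{pl}\cdot nr .
$$

**Proof of Proposition 4.2.** It suffices to verify Assumption 2.4 up to fixed powers of $L$ and then decrease $\epsilon$. Part (a) follows from Lemma A.4.

*Step 1: decomposition in time.* Let $\lambda_k$ be the piecewise Lagrange interpolant of $\lambda$ in time, of degree $\lceil\beta\rceil-1$, on $2^k$ equal intervals. Put $\lambda_{-1}=0$. Then $\|\lambda-\lambda_k\|_\infty\lesssim2^{-k\beta}$, and we stop when $2^{-k\beta}\asymp1/n$.

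On each interval, expand $\lambda_k-\lambda_{k-1}$ in the Lagrange basis. Each coefficient $g$ is a combination of boundedly many members of $\mathcal F$ with bounded weights, and $\|g\|_\infty\lesssim2^{-k\beta}$. Apply Lemma A.2 to these members, collect terms of the same type, and restrict them to the observed covariates.

Terms whose type has $\delta>2^{-k\beta}$ may be much larger than $g$, but their sum has norm $\preceq2^{-k\beta}$. Order these types by increasing $\delta^{-\eta}$, orthogonalize their spaces in that order, and project the sum onto the resulting spaces. Dimensions do not increase. Each new space is determined by its own predecessor space and the earlier ones, so it has $\preceq\delta^{-\eta}$ log-many possible values. Each projection has norm $\preceq2^{-k\beta}$.

Call a pair consisting of a level $k$ and a type a *component*. Replace its $\delta$ by $\delta\wedge2^{-k\beta}$, and use the notation (A7). A component then has at most $m$ time intervals. Its coefficients have norm $\preceq\delta$ and lie in spaces of dimension $\preceq s$, drawn from a collection of log-cardinality $\preceq H$. There are $\preceq1$ components, and their sum is within $\preceq1/n$ of $\lambda$.

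For one component, let $V_j$ be the sum of the spaces attached to intervals that meet $[t_{j-1},t_j]$. There are $O(1\vee m/J)$ such intervals. This gives a library with dimensions $\preceq\bar s$ and log-cardinality $\preceq mH$. The logarithm of its number of distinct subspaces is $\preceq\bar h$, where $\bar h=H(1\vee m/J)$.

*Step 2: choice of $h$.* Choose $\delta_*\in(0,1]$ so that

$$
s_*=nr^2/\delta_*^2,\qquad m_*=\delta_*^{-1/\beta},\qquad h=s_*(1\vee m_*/J)
$$

satisfy $h\,m_*s_*=(nr)^2$. This is possible by continuity, since the left side is $(nr^2)^2$ at $\delta_*=1$ and diverges as $\delta_*\to0$. We claim that

$$
\delta_*^{-\eta}\le s_*\quad\text{for all }(\sigma,\eta)\in\Gamma .
\tag{A8}
$$

This is clear if $\delta_*^{-\sigma}\le s_*$. Otherwise Lemma A.3 gives $\delta_*^{-\sigma-\eta}\le s_*^2$, which again implies (A8). In particular $h\ge s_*\ge1$. Also $h\le m_*s_*$, so $h\le nr$.

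The library of a component satisfies Assumption 2.4(b), with $s_\nu=\bar s\vee h$, provided that

$$
\bar s\le nr,\qquad \bar s\,mH\le(nr)^2,\qquad mH\le m_*s_*,\qquad \bar h\le h .
\tag{A9}
$$

Suppose first that $\delta\ge\delta_*$. Then $m\le m_*$ and, by (A8), $H\le s_*$. This gives the last two inequalities. The first two follow from Lemma A.3 if $\delta^2s\ge nr^2$. Otherwise $s\le s_*$, and they follow from $\bar s\le h$.

Suppose next that $\delta<\delta_*$ and $\delta^2s\ge nr^2$. Lemma A.3 gives the first two inequalities. Since $s\ge s_*$ and $m\ge m_*$, we have $\bar s\ge h$, which gives the third. The fourth follows from

$$
\bar h^2(m\wedge J)=\bar h\,mH\le\bar s\,mH\le(nr)^2=h^2(m_*\wedge J).
$$

*Step 3: the remaining components.* These have $\delta<\delta_*$ and $\delta^2s<nr^2$. The interval averages of such a component lie in the convex hull of a union of balls. The balls have radius $\preceq\delta$ and dimension $\preceq s$, and the logarithm of their number is $\preceq H\le s$.

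A point in the convex hull of a set of radius $\rho$ lies within $u$ of an average of $\lceil\rho^2/u^2\rceil$ of its points, by Maurey's sampling argument. For $u\ge\rho$, one covering ball suffices. Hence the sum of these components and the approximation error lies in a set $\mathcal C_0$ of radius $\preceq\delta_*$. Its entropy is $\preceq nr^2/u^2$ for all $u\ge L^C/n$.

If $J\ge m_*$, then $\delta_*^2=nr^2/h$, and we take $\mathcal C=\mathcal C_0$.

If $J<m_*$, cover $\mathcal C_0$ by balls of radius $\preceq(nr^2/h)^{1/2}$, using a set of centers in $\mathcal C_0$ with log-cardinality $\preceq h$. Add one library that assigns to each $j$ the line spanned by a center. Its log-cardinality is $\preceq Jh=m_*s_*=(nr)^2/h$, so it satisfies (b) with $s_\nu=h$. The differences between points of $\mathcal C_0$ and their centers form a set $\mathcal C$ satisfying (c). ∎

### A.3 The minimax theorem

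**Proof of Theorem 4.3(i).** Suppose first that $J\le n^A$. Split the sample in half. We write $n$ for the size of each half, which changes $r$ by a constant factor.

*The pilot.* By Lemma A.4, $\mathcal A_J$ contains a $2\sqrt r$-net with log-cardinality at most $\mathrm{pl}\cdot nr$. On the first half, let $\widetilde a_j$ minimize $\sum_iR_{ij}\{N_{ij}-\psi(b(X_i))/J\}^2$ over this net.

Let $D_b$ be $J$ times one subject's excess loss at $b$ over $a_j$. Both event probabilities are at most $K/J$, so direct calculation gives

$$
|D_b|\le2K,\qquad \mathbb ED_b^2\lesssim\mathbb ED_b\asymp J^{-1}\|b-a_j\|_{L_2(P_X)}^2 .
$$

By Bernstein's inequality, with probability at least $1-2e^{-x}$, all empirical means of $D_b$ are within $\frac12\mathbb ED_b+\mathrm{pl}\cdot r+Cx/n$ of their expectations. Comparing $\widetilde a_j$ with the net point nearest $a_j$ and integrating over $x$ gives

$$
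J^{-1}\,\mathbb E\|\widetilde a_j-a_j\|_{L_2(P_X)}^2\le\mathrm{pl}\cdot r .
\tag{A10}
$$

*The case $\kappa<2$.* Run Algorithm 1 on the second half. Theorem 4.1, Proposition 4.2 with a smaller $\epsilon$, and (A10) give $\mathbb E\|\widehat\Lambda-\Lambda\|^2\lesssim n^\epsilon r$.

*The case $\kappa\ge2$.* Here a simpler procedure suffices. Let $\mathcal M\subset\mathcal A^*$ be a $2\sqrt r$-net, with $\log|\mathcal M|\le\mathrm{pl}\cdot nr$. In place of (3.1), require

$$
|\langle(\omega_jR_j-1)\psi(b-\widetilde a_j),g\rangle|\le\mathrm{pl}\cdot\|g\|\sqrt r,\qquad b\in\mathcal M,\quad g\in\mathcal M-\mathcal M .
$$

By Hoeffding's inequality, the weights $\omega^*$ satisfy all these constraints with probability at least $1-C/n$. Put $Y=\operatorname{av}_j(\widetilde a_j+\varphi_j)$, so that

$$
Y-\Lambda=\bar e(a)+\operatorname{av}_j\{\psi(a_j-\widetilde a_j)-(a_j-\widetilde a_j)\}.
$$

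The last vector is bounded and has $\|\cdot\|_1$-norm at most $C\Delta$, with $\Delta$ as in (A4). Use (A5) and Lemma A.1(ii), and replace $a_j$ by its nearest net point in the balancing term. With probability at least $1-C/n$, this gives

$$
|\langle Y-\Lambda,g\rangle|\le\mathrm{pl}\cdot\|g\|\sqrt{r+\Delta}\qquad\text{for all }g\in\mathcal M-\mathcal M .
$$

Let $\widehat\Lambda$ and $\Lambda^\circ$ be the points of $\mathcal M$ nearest to $Y$ and $\Lambda$. The inequality $\|\widehat\Lambda-\Lambda^\circ\|^2\le2\langle Y-\Lambda^\circ,\widehat\Lambda-\Lambda^\circ\rangle$ and (A10) yield $\mathbb E\|\widehat\Lambda-\Lambda\|^2\le\mathrm{pl}\cdot r$.

*Prediction.* In both cases use (3.2). The function $\widehat\Lambda^{(i)}$ is independent of $(X_i,W_i)$. On the event $W_i\ne w$, whose conditional probability is at least $c_0$, we have $\widehat\Lambda^{(i)}(X_i)=\widehat\Lambda_i$. Hence

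$$
c_0\,\mathbb E\|\widehat\Lambda^{(i)}-\Lambda\|_{L_2(P_X)}^2\le\mathbb E\{\widehat\Lambda_i-\Lambda(X_i)\}^2 .
$$

Average over $i$ and apply Jensen's inequality. Since $e^{-z}$ is 1-Lipschitz on $[0,\infty)$, the bound for $\widehat\tau$ follows.

All choices can be made measurable by rounding the covariates to a grid of mesh $n^{-2}$, so that the procedure has finitely many inputs. Hazards are uniformly Lipschitz in $x$. Evaluating them at rounded covariates therefore changes the law of the data by $O(1/n)$ in total variation and the target by $O(n^{-2})$.

*Exact event times.* For $J=\infty$, take $J_0=\lceil n^{2+1/\beta}\rceil$, for which $r_{n,J_0}=r_{n,\infty}$. Build $J_0$-visit data by treating each subject with an observed event as uncensored through the next visit. These agree with the true $J_0$-visit data unless some subject's event and censoring times fall in the same interval. That has probability at most $nK/J_0\le K/n$. ∎

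**Proof of Theorem 4.3(ii).** We take $C_i=2$, $W_i\sim\mathrm{Bernoulli}(1/2)$ and $\lambda^0=1$. It suffices to bound the risk for $\Lambda^1$, and we may reveal the data each subject would produce under treatment.

*Step 1: parameters.* If $\kappa<2$, choose $\ell$ attaining the maximum in (2.3). Put $\delta=\delta(\sigma_\ell,\eta_\ell)$, $m=\delta^{-1/\beta}$, and

$$
H=\lfloor\delta^{-\eta_\ell}\rfloor,\quad G=\lfloor\delta^{\eta_\ell-\sigma_\ell}\rfloor,\quad
J'=J\wedge\lfloor m\rfloor,\quad M=1\vee\lfloor m/J\rfloor,\quad P=1\vee\big\lfloor\sqrt{J'/G}/32\big\rfloor .
$$

One of the four terms in (2.2) equals $\delta$, so $n\delta^2\asymp HM^2(G\vee J')$.

If $\kappa\ge2$, choose $\ell$ with $d_\ell^*/\gamma_\ell=\kappa$. Put $\delta=n^{-1/(2+\kappa)}$, $m=\delta^{-1/\beta}$, $G=\lfloor\delta^{-\kappa}\rfloor$ and $H=J'=M=P=1$.

In both cases $H\le n$, $MP\le MJ'\le m\le n^{1/(2\beta)}$, and

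$$
n\delta^2\asymp HGM^2P^2,\qquad \frac{\delta^2}{MP}\asymp r_{n,J},\qquad
n\delta^2\asymp HM^2J'\ \text{ if }P>1 .
\tag{A11}
$$

Put $\epsilon'=\epsilon/(4\max_k\gamma_k)$, $Q=\lceil n^{\epsilon'}\rceil$, $D=\lceil1/(2\beta\epsilon')\rceil$ and $d_0=D+2\max_kd_k^*$. Let $\mathcal Y=\{0,\dots,Q-1\}^D$, so that $|\mathcal Y|\ge MP$. With $\operatorname{cas}=\cos+\sin$, the functions

$$
\chi_v(y)=\operatorname{cas}(2\pi\,v\cdot y/Q),\qquad v\in\mathcal Y,
$$

are orthonormal under the uniform law on $\mathcal Y$. Set $\zeta=c\,\delta Q^{-2\gamma_\ell}$ for a sufficiently small constant $c$.

*Step 2: embedding.* We construct distinct points $x(b,k,y)$, for $b\le H$, $k\le G$ and $y\in\mathcal Y$, with the following property. For any labels $v_b\in\mathcal Y$ and signs $\xi_{bk}$, there is a function $F$ with $\|F\|_\infty\le\sqrt2$ such that

$$
F(x(b,k,y))=\xi_{bk}\chi_{v_b}(y),\qquad 1+z\zeta F\in\mathcal F\quad\text{for all }z\in[0,1].
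\tag{A12}
$$

We use the following consequence of disjoint smooth bumps. On a $u$-separated set with $u\le1$, any values bounded by a small multiple of $u^\gamma$ have an interpolant with $\gamma$-Hölder norm at most one and the same supremum.

Let $B=\lceil\delta^{-1/\gamma_\ell}\rceil$. If $\ell\ge1$, choose $\ell'<\ell$ with $d_{\ell'}^*/\gamma_{\ell'}=\kappa_{\ell-1}$. Since $H\le B^{\kappa_{\ell-1}}$, there are $H$ points $x_b\in[0,1]^{d_{\ell'}^*}$ separated by a multiple of $B^{-1/\gamma_{\ell'}}$. For a small constant $c'\le1$, we can therefore make $D$ units of layer $\ell'$ output the vector $c'v_b/(BQ)$ at $x_b$.

Include $y/Q$ among the covariates. Its inner product with this output, divided by $2D$, is a permitted quadratic polynomial. Its value is

$$
u\,(v_b\cdot y),\qquad\text{where } u=\frac{c'}{2DBQ^2}\quad\text{and}\quad 0\le v_b\cdot y<DQ^2 .
$$

If $\ell=0$, then $H=1$. We omit $x_b$, and a linear form in $y/Q$ gives the same value.

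Suppose that $d_\ell^*\ge\kappa_{\ell-1}$. Then $HG\le B^{d_\ell^*}$. Assign distinct points $z_{bk}$ of the grid of mesh $1/B$ in $[0,1]^{d_\ell^*}$ to the pairs $(b,k)$, and let $x(b,k,y)=(x_b,z_{bk},y/Q,0,\dots,0)$. Feed $z_{bk}+u(v_b\cdot y)\mathbf e_1$ to one unit of layer $\ell$.

The points $z_{bk}+ui\,\mathbf e_1$, for integers $0\le i<DQ^2$, are $u$-separated. Since $u^{\gamma_\ell}\asymp\delta Q^{-2\gamma_\ell}$, this unit can take the values $\zeta\xi_{bk}\operatorname{cas}(2\pi i/Q)$ there. Its output divided by $\zeta$ is the required $F$.

If instead $d_\ell^*<\kappa_{\ell-1}$, then $\sigma_\ell=\eta_\ell$ and $G=1$. Take $z_{b1}=0$. Use one more unit of layer $\ell'$ to add $c'/B=2DQ^2u$ to the first input when $\xi_{b1}=-1$. The two signs now occupy disjoint parts of a $u$-separated set, and the same interpolation proves (A12).

*Step 3: the prior.* Let $P_X$ be uniform on the points $x(b,k,y)$. Split $[0,1]$ into $J'$ equal periods, and split each period into $M$ equal slots. Choose disjoint sets $\mathcal Y_1,\dots,\mathcal Y_M\subset\mathcal Y$ of size $P$.

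Draw independent uniform signs $\xi_{bkv}$ for $v\in\bigcup_l\mathcal Y_l$. Independently, for each period $j$, slot $l$ and index $b$, draw a label $v_{jlb}$ uniformly from $\mathcal Y_l$. Let $F_{jl}$ be the function in (A12) with labels $v_{jlb}$ and signs $\xi_{bkv_{jlb}}$.

Fix a nonzero smooth bump $0\le\phi\le1$ supported in $(0,1)$. On slot $(j,l)$, let $\lambda^1$ equal $1+\zeta F_{jl}\phi$, with $\phi$ rescaled to that slot. Slots have length at least $1/m$, and $\zeta\le cm^{-\beta}$, so this hazard is admissible. If $J_{bv}$ counts the periods in which $b$ receives label $v$, then

$$
\Lambda^1(x(b,k,y))=1+\frac{\zeta\int\phi}{J'M}\sum_vJ_{bv}\,\xi_{bkv}\,\chi_v(y).
\tag{A13}
$$

*Step 4: information about one sign.* Put $\vartheta_j=\zeta M^{-1}\sum_lF_{jl}$. Consider exact observation under the hazard $1+\vartheta_j\phi$ on period $j$, with $\phi$ now rescaled to the period. If $M=1$, this is the true hazard. If $M>1$, the periods are the visit intervals, and both hazards have the same integral over each. In either case the actual data can be simulated from this experiment, so we work with it.

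Consider one subject at risk at the start of a period, and two values $\vartheta,\vartheta'\in[-1/2,1/2]$. The likelihood ratio for that period is $1+O(|\vartheta-\vartheta'|)$ on an event, which has probability $O(1/J')$. Otherwise it is $1+O(|\vartheta-\vartheta'|/J')$. Changing the contribution of one slot therefore changes this subject's law by at most

$$
\varkappa=\frac{C\zeta^2}{J'M^2}
$$

in $\chi^2$ divergence.

Fix $(b,k,v)$ with $v\in\mathcal Y_l$. Reveal the covariates, all other signs, and all labels except $(v_{jlb})_j$. Only the $n_b$ subjects with index $b$ are informative. Let $n_{bk}$ of them have index $k$.

Given the past, their law in period $j$ is a mixture $P^{-1}\sum_{v'\in\mathcal Y_l}\mathbb Q_{v'}$ of product measures. Flipping $\xi_{bkv}$ replaces only $\mathbb Q_v$, by a measure $\mathbb Q_v'$ that differs in at most $n_{bk}$ factors. By convexity of $1/z$, the $\chi^2$ divergence between the mixtures is at most

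$$
\frac1{P^2}\max_{v'}\int\frac{(d\mathbb Q_v-d\mathbb Q_v')^2}{d\mathbb Q_{v'}}
\le\frac4{P^2}\,e^{(n_b-n_{bk})\varkappa}\big(e^{n_{bk}\varkappa}-1\big)
\le\frac{4n_{bk}\varkappa\,e^{n_b\varkappa}}{P^2}.
$$

If $P>1$, then (A11) gives $\varkappa\le H/n\le1$ for small $c$. Hence

$$
\mathbb E\,n_{bk}e^{n_b\varkappa}=\frac n{HG}\,e^{\varkappa}\Big(1+\frac{e^\varkappa-1}H\Big)^{n-1}\lesssim\frac n{HG}.
$$

If $P=1$, there is no mixture, and the Kullback–Leibler divergence per period is at most $n_{bk}\varkappa$. In both cases, the chain rule and (A11) bound the total Kullback–Leibler divergence by

$$
\frac{CJ'n\varkappa}{P^2HG}\lesssim\frac{n\zeta^2}{HGM^2P^2}\lesssim c^2 .
$$

For small $c$, Pinsker's inequality shows that any guess of $\xi_{bkv}$ is wrong with probability at least $1/4$.

*Step 5: the loss.* The count $J_{bv}$ is $\mathrm{Bin}(J',1/P)$, and either $P=1$ or $P\le J'/32$. Chebyshev's inequality gives $J_{bv}\ge J'/(2P)$ with probability at least $7/8$.

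Expand any estimator at $(b,k)$ in the basis $\chi_v$, and use the sign of its $v$th coefficient to guess $\xi_{bkv}$. By (A13), this coefficient has error $\gtrsim\zeta/(MP)$ with probability at least $1/8$. Sum the squared errors over the $MP$ labels and average over $(b,k)$. The Bayes risk is

$$
\gtrsim\frac{\zeta^2}{MP}\gtrsim n^{-\epsilon}\,r_{n,J}. \qquad ∎
$$

**Proof of Corollary 4.4.** Part (i) is (2.3). For $J=1$, the second term of (2.2) is the largest, and the resulting rate is largest at $\sigma_\ell=\kappa$. This gives $c_1$. Setting $J=\infty$ gives $c_\infty$.

The strict inequality follows from $\sigma_\ell\le\kappa<2$ and $\max(\sigma_\ell,\eta_\ell+1/\beta)<\kappa+2/\beta$. For the ratio of risks, apply Theorem 4.3 with $\epsilon<(c_\infty-c_1)/2$.

For (iii), compare each term of $c_\infty$ with $c_{\mathrm{eff}}=\frac12+(1-\kappa/2)/(2+\kappa)$. Each expression in the stated minimum is at least $\kappa-\eta_\ell$, which is positive if $\ell=0$ or $\gamma_\ell>1$. ∎

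### A.4 Auxiliary lemmas

**Proof of Lemma A.2.** In this proof $\mathrm{pl}$ may depend on $\epsilon$. At stage $\ell$, put $K_\ell=\mathrm{pl}\cdot n^{2\ell\epsilon}$. Call a finite set of functions a *$(D,S,E)$-family* if:

- its members are bounded by $\mathrm{pl}\cdot e^{-D}$;
- its log-cardinality is at most $K_\ell e^S$;
- it lies in a union of at most $\exp(K_\ell e^E)$ linear spaces of dimension at most $K_\ell e^S$.

We show by induction that each coordinate of $z^{(\ell)}$ is uniformly within $\mathrm{pl}/n$ of a sum of $\mathrm{pl}$ terms. The terms come from a fixed list of families, independent of $f$, that satisfy

$$
D\ge0,\qquad 0\le E\le S\le\kappa_{\ell-1}D,\qquad E+\theta S\le\Upsilon_\theta D\quad(\theta\ge1).
\tag{A14}
$$

Covariates, and constants rounded to accuracy $1/n$, form $(0,0,0)$-families. This starts the induction.

*Products.* Take boundedly many families $(D_j,S_j,E_j)$, and let $j_*$ maximize $S_j$. Fixing all factors except factor $j_*$ shows that their products form a family with

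$$
D=\sum_jD_j,\qquad S=S_{j_*},\qquad E=\max\Big(E_{j_*},\max_{j\ne j_*}S_j\Big).
\tag{A15}
$$

Since $\theta\ge1$, we have $E+\theta S\le\sum_j(E_j+\theta S_j)$. Hence products preserve (A14), and the inputs of a unit in layer $\ell$ have expansions of the required form.

*Units.* Let $g$ be the function in such a unit. Write $\gamma=\gamma_\ell$, $\kappa'=\kappa_{\ell-1}$ and $t=d_\ell^*\vee\kappa'$. The input lies in a fixed cube, so we may cut off and periodize $g$. As $g$ is Lipschitz, we may replace its input by the expansion $u$, at a cost of $\mathrm{pl}/n$.

By Jackson's theorem, $g$ is within $C/n$ of $\sum_{k=0}^{\lceil\log n\rceil}g_k$, where $g_k$ is a trigonometric polynomial of degree at most $e^k$ and $\|g_k\|_\infty\lesssim e^{-k\gamma}$. Round $g_k$ to a $1/n$-net of this ball, which has log-cardinality $\lesssim e^{kd_\ell^*}\log n$. Bernstein's inequality for trigonometric polynomials gives $\|\partial^\alpha g_k\|_\infty\lesssim e^{k(|\alpha|-\gamma)}$.

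Let $u_k$ be the sum of the terms of $u$ with $D<k+\epsilon\log n$. Then $\|u-u_k\|_\infty\le\mathrm{pl}\cdot e^{-k}n^{-\epsilon}$, and Taylor's formula gives

$$
g_k(u)=\sum_{|\alpha|<\lceil1/\epsilon\rceil}\frac{\partial^\alpha g_k(u_k)}{\alpha!}(u-u_k)^\alpha+O(\mathrm{pl}/n).
$$

By (A14) and $\kappa'<2$, the possible functions $u_k$ have log-cardinality at most $K_{\ell+1}e^{k\kappa'}$. Given $u_k$, the factor $\partial^\alpha g_k(u_k)$ is linear in $g_k$. At stage $\ell+1$ it therefore belongs to a family with

$$
(D_0,S_0,E_0)=\big(k(\gamma-|\alpha|),\ kt,\ k\kappa'\big).
$$

Expand $(u-u_k)^\alpha$ into $\mathrm{pl}$ products. Each has factors $j=1,\dots,|\alpha|$, with $D_j=k+x_j$ and $x_j\ge0$. Put $x_0=0$ and $x=\sum_jx_j$. By (A15), the full product has $D=k\gamma+x$. Since $\gamma\ge1$, we have $D\ge D_j$ for all $j\ge1$. Together with $t\le\kappa_\ell\gamma$, this gives $E\le S\le\kappa_\ell D$.

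For the last inequality of (A14), there are three cases.

- If $j_*\ge1$ and $E=E_{j_*}$, it follows from the induction hypothesis and $D\ge D_{j_*}$.
- If $j_*=0$, then $S=kt$ and $E\le\kappa'(k+x)$.
- Otherwise $S\le\kappa'(k+x_{j_*})$, and $E=S_j\le kt+\kappa'x_j$ for some $j\ne j_*$.

Because $t\ge\kappa'$ and $\theta\ge1$, we have $t+\theta\kappa'\le\kappa'+\theta t$. The last two cases therefore both give

$$
E+\theta S\le k(\kappa'+\theta t)+\theta\kappa'x
=k\gamma(\eta_\ell+\theta\sigma_\ell)+\theta\kappa'x\le\Upsilon_\theta D .
$$

This completes the induction. For the final affine map, set $\delta=e^{-D}$ and $(\sigma,\eta)=(S,E)/D$, taking $(0,0)$ if $D=0$. Decreasing $\epsilon$ proves the lemma. ∎

**Proof of Lemma A.3.** We first show that $\delta_0=\delta(\sigma,\eta)$ satisfies

$$
\delta_0^{1-\sigma/2}\le r\sqrt n .
\tag{A16}
$$

Consider the four terms of (2.2) separately. For the first two, the left side increases with $\sigma$ and does not involve $\eta$. These terms satisfy (A16) because some layer has $\sigma_\ell=\kappa$.

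The last two terms have the form $N^{-1/(b+\eta)}$ with $N\ge n$. Put $R=-\log(r\sqrt n)$, which lies in $(0,\frac12\log n]$. The required inequality is equivalent to

$$
\eta+\theta\sigma\le2\theta-b,\qquad \theta=\frac{\log N}{2R}\ge1 .
$$

It holds at every $(\sigma_\ell,\eta_\ell)$ by (2.3), and hence throughout $\Gamma$.

If $\delta^2s\ge nr^2$, then (A16) gives $\delta\ge\delta_0$. The quantities $\bar s$ and $\bar s\,mH$ are nonincreasing in $\delta$, so it suffices to bound them at $\delta_0$. There (2.2) says that

$$
n\delta_0^2\ge\max\{s,\ sm^2/J^2,\ mH,\ m^2H/J\}.
$$

Multiplying by $s$ and using (A16) gives $(nr)^2\ge\max\{\bar s^2,\ \bar s\,mH\}$. ∎

**Proof of Lemma A.4.** A $\gamma$-Hölder ball on a bounded subset of $\mathbb R^t$ has supremum-norm entropy $O(u^{-t/\gamma})$. All layers are Lipschitz. Hence $\mathcal F$ is uniformly Lipschitz and has entropy $O(u^{-\kappa})$.

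Let $\mathcal R$ be any uniformly Lipschitz class with entropy $O(u^{-\kappa})$ and radius $O(\delta)$, where $\delta\le1$. For $1/n\le u\le1$, we claim that

$$
\log\mathcal N(u,\overline{\operatorname{conv}}\,\mathcal R,\|\cdot\|_\infty)\le\mathrm{pl}\cdot\big(\delta^{2-\kappa}u^{-2}+u^{-\kappa}\big).
\tag{A17}
$$

The argument is classical; compare Carl et al. (1999). Telescope members of $\mathcal R$ through internal nets at $O(\log n)$ dyadic radii $\rho$, from order $\delta$ down to order $u$. The increments at radius $\rho$ have norm $O(\rho)$ and log-cardinality $O(\rho^{-\kappa})$.

Apply Hoeffding's inequality on a grid of mesh $n^{-2}$. It shows that any convex combination of these increments is within $u/(C\log n)$ of an average of $\mathrm{pl}\cdot\rho^2/u^2$ of them. Summing the costs $\mathrm{pl}\cdot\rho^{2-\kappa}/u^2$ proves (A17).

Taking $\mathcal R=\mathcal F$ proves the first assertion. For $\kappa\ge2$ it also proves the second, since $r^{-\kappa/2}=nr$.

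For $\kappa<2$, choose $\delta\le1$ with $\delta^{2-\kappa}=nr^2$, and put $m=\delta^{-1/\beta}$. Interpolate $\lambda$ in time on $\lceil m\rceil$ equal intervals, and round the nodal slices to a $\delta$-net of $\mathcal F$. The possible averages of this interpolant over visit intervals have log-cardinality

$$
\lesssim\log J+\delta^{-\kappa}(1\vee m/J)\le\mathrm{pl}\cdot nr,
$$

by Lemma A.3 at $(\kappa,0)$.

Each slice of the remainder is a combination of boundedly many members of $\mathcal F$ with bounded weights, and it has supremum norm $O(\delta)$. By (A17), the averages of the remainder have entropy at most $\mathrm{pl}\cdot(nr+r^{-\kappa/2})$ at radius $\sqrt r$. Finally, $r^{-\kappa/2}\le nr$ because $r\ge n^{-c_{\mathrm{eff}}}$. ∎
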